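# Sharp Robustness Bounds for Local Minimizers of the Expected Residual Minimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimizers of the expected residual minimization (ERM) model are known to be robust when there are finitely many scenarios and each is a Lipschitz uniformly $P$-function. Numerical methods, however, usually guarantee only stationarity. We determine how much robustness survives at local minimizers of stochastic linear complementarity problems whose matrices are uniformly $P_*(\kappa)$ with a given modulus. We allow every continuous NCP function that is chosen independently of the norms of the matrices. In each dimension $n\ge3$ we find the best exponent with which the optimal residual bounds the expected distance from a local minimizer to the scenario solutions. It equals $1/2$ for $\kappa\le1/4$ and decreases along an explicit curve to $(n-1)/(2n-1)$ at $\kappa=n/(4(n-1))$. Beyond this value no such bound exists. When the dimension is unrestricted, the best worst-case ratio of a local minimum to the global minimum is $(1+4\kappa)/(1-4\kappa)$ for $\kappa<1/4$ and is infinite otherwise. Powers of the regularized gap function attain all the finite bounds.

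## 1. Introduction

Let $\omega$ be a random vector with values in a compact set $\Omega$, and let $F:\mathbf R^n\times\Omega\to\mathbf R^n$ be continuous. The stochastic complementarity problem asks for a vector $x$ with

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0\quad\text{almost surely}.\tag{1}$$

If $F(x,\omega)=M(\omega)x+q(\omega)$, we call (1) an SLCP. Since one vector seldom solves all scenarios, Chen and Fukushima [1] proposed the ERM model

$$\min_{x\in\mathbf R^n_+}\ \theta(x):=\mathbf E\Big[\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega)\big)^2\Big].\tag{2}$$

Here $\phi$ is an NCP function, meaning that $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$, and $ab=0$. The usual choices are $\phi_{\min}(a,b)=\min\{a,b\}$ and the Fischer–Burmeister function $\phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b$.

Write $\theta_*$ for the infimum in (2) and $\mathrm{SOL}(\omega)$ for the solution set of scenario $\omega$. For these two NCP functions, Luo and Lu [2, Theorem 10] proved that a global minimizer $x^*$ satisfies

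$$\mathbf E[\operatorname{dist}(x^*,\mathrm{SOL}(\omega))]\le C\sqrt{\theta_*},\tag{3}$$

provided that $\Omega$ is finite and each scenario is a Lipschitz uniformly $P$-function. Related error bounds appear in [3, 4]. The methods considered in [2, Section 5] and [5], however, aim at stationary points, about which (3) says nothing. We therefore ask when some NCP function gives

$$\mathbf E[\operatorname{dist}(\bar x,\mathrm{SOL}(\omega))]\le C\,\theta_*^{\gamma}\quad\text{at every local minimizer }\bar x,\tag{4}$$

and how large $\gamma$ can be. The exponent is not a matter of normalization, because replacing $\phi$ by a power of $|\phi|$ changes the local minimizers.

For a single differentiable $P_0$-function, unconstrained stationary points of the Fischer–Burmeister merit function are solutions [6]. For several scenarios, the closest results that we know rest on convexity. Luo and Lin [7] used Fukushima's regularized gap function [8] as the residual. Agdeppa, Yamashita, and Fukushima [9] proved that this model is convex for uniformly positive definite matrices and a suitable parameter. Chen, Wets, and Zhang [10] gave another ERM model, which is convex when the mean matrix is positive semidefinite.

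We go beyond monotonicity and optimize over all continuous NCP functions. For nonlinear scenarios, every such function fails (4), even under strong monotonicity (Proposition 12). For SLCPs the answer depends on the parameter $\kappa$ of the $P_*(\kappa)$ classes of Kojima et al. [11]; see [12] for recent work on this parameter. Suppose that all realizations are uniformly $P_*(\kappa)$ with a fixed modulus $\alpha>0$, as in Definition 1. We prove two sharp results.

(i) Let $n\ge3$, and allow $C$ to depend on $n,\kappa,\alpha,\phi$, and a bound on $\|M(\omega)\|$. For $\kappa\le1/4$, the largest exponent in (4) is $1/2$. For $1/4<\kappa\le n/(4(n-1))$, it is $1/(2p)$, where $p$ is the unique solution of

$$(1+4\kappa)^p\big((n-1)(p-1)\big)^{p-1}=2p^p,\qquad 1<p\le1+\frac1{2(n-1)}.\tag{5}$$

For larger $\kappa$, no positive exponent is possible (Theorems 7 and 14).

(ii) When the dimension is unrestricted, the least $\Gamma$ for which some continuous NCP function guarantees $\theta(\bar x)\le\Gamma\theta_*$ at all local minimizers is $(1+4\kappa)/(1-4\kappa)$ if $\kappa<1/4$. No finite $\Gamma$ works if $\kappa\ge1/4$. Two equally likely scenarios suffice for these lower bounds (Theorems 5 and 15).

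The NCP function may depend on $\kappa$ and $\alpha$, and in (i) also on $n$. It may not depend on the norms of the matrices, which can be large in our examples.

In what follows, all NCP functions are continuous, and we put
$$\psi:=\phi^2,\qquad \ell:=1+4\kappa.$$
We write $t_+=\max\{t,0\}$ and use the convention $0^0=1$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\mathbf 1$ is the vector of ones. A point $\bar x\ge0$ is *stationary* if $\nabla\theta(\bar x)^T(y-\bar x)\ge0$ for all $y\ge0$. A local minimizer is *spurious* if it is not global, and a problem is *solvable* if (1) has a solution.

Section 2 describes the matrix class, and Section 3 proves the positive results. Section 4 constructs local minimizers. Sections 5 and 6 establish the optimality of the exponent and of the ratio, and Section 7 concludes.

## 2. Stochastic Uniformly $P_*(\kappa)$-Matrix

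Following [2, 13], we call $M(\cdot)$ a stochastic $P$-matrix if, for every $z\neq0$, there is an index $i$ such that $z_i(M(\omega)z)_i>0$ with positive probability. The index may depend on $z$. We make this property quantitative by averaging the inequality of [11] and adding a modulus.

**Definition 1.** Let $\kappa\ge0$ and $\alpha>0$. We call $M(\cdot)$ a *stochastic uniformly $P_*(\kappa)$-matrix with modulus $\alpha$* if

$$\mathbf E\Big[z^TM(\omega)z+4\kappa\sum_i\big(z_i(M(\omega)z)_i\big)_+\Big]\ge\alpha\|z\|^2\quad\text{for all }z.\tag{6}$$

The set of constant square matrices satisfying (6) is denoted by $\mathcal C(\kappa,\alpha)$.

**Proposition 2.** *$M(\cdot)$ is a stochastic $P$-matrix if and only if (6) holds for some $\kappa\ge0$ and $\alpha>0$.*

*Proof.* Put $h(z)=\mathbf E\sum_i(z_i(M(\omega)z)_i)_+$. The stochastic $P$-property says that $h(z)>0$ for $z\ne0$. Inequality (6) implies $\ell h(z)\ge\alpha\|z\|^2$, which gives one direction. Conversely, the continuous function $h$ has a positive minimum $h_0$ on the unit sphere, and (6) holds once $4\kappa h_0\ge\alpha+\|\mathbf E M\|$. □

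In particular, the classes $\mathcal C(\kappa,\alpha)$ exhaust the $P$-matrices, and hence the affine scenarios admitted in (3). Each such scenario has exactly one solution [14, Section 3.3].

Condition (6) is weaker than requiring all realizations to lie in $\mathcal C(\kappa,\alpha)$. For example, let $M(\omega)=\operatorname{diag}(c\omega-1,-c\omega-1)$, where $c>1$ and $\omega=\pm1$ with equal probabilities. The mean is $-I$, and neither realization is a $P_0$-matrix. Nevertheless, (6) holds whenever $2\kappa(c-1)\ge1+\alpha$.

Our examples will use maps $G$ satisfying

$$(x-x')^TD\big(G(x)-G(x')\big)\ge\alpha'\|x-x'\|^2\quad\text{for all }x,x',\tag{7}$$

where $D$ is diagonal with diagonal entries in $[1,\ell]$. If $G$ is affine and $\alpha'\ge\alpha$, its matrix belongs to $\mathcal C(\kappa,\alpha)$, because $D_{ii}t\le t+4\kappa t_+$ for every real $t$.

**Proposition 3.** *Suppose that $z,w\in\mathbf R^m$ satisfy*

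$$z^Tw+4\kappa\sum_i(z_iw_i)_+>\alpha\|z\|^2.\tag{8}$$

*Then, for any $y,b\in\mathbf R^m$, there is an affine map $G$ with $G(y+tz)=b+tw$ for all $t$ that satisfies (7) with some $\alpha'>\alpha$.*

*Proof.* Take $D_{ii}=\ell$ if $z_iw_i>0$, and $D_{ii}=1$ otherwise. Put $v=Dw$ and $\alpha'=z^Tv/\|z\|^2$, so that $\alpha'>\alpha$. The matrix
$$A=\alpha'I+\frac{vz^T-zv^T}{\|z\|^2}$$
has symmetric part $\alpha'I$ and satisfies $Az=v$. Set $G(x)=b+D^{-1}A(x-y)$. □

## 3. Robust Stationary Points

Fix $\beta=\alpha/4$. The regularized gap function [8] of the half-line is

$$\varrho(a,b):=\max_{u\le a}\Big\{ub-\frac\beta2u^2\Big\}=ab-\frac\beta2a^2+\frac{(\beta a-b)_+^2}{2\beta}.\tag{9}$$

It is continuously differentiable. For $a\ge0$ it is nonnegative, and it vanishes exactly when the maximizer $\min\{a,b/\beta\}$ is zero. Hence, for $p\ge1$,
$$\phi_p(a,b):=\varrho(a_+,b)^{p/2}+(-a)_+$$
is an NCP function. The corresponding objective on $\mathbf R^n_+$ is the continuously differentiable function $\mathbf E\sum_i\varrho(x_i,F_i(x,\omega))^p$ for every SLCP. Its local minimizers are stationary.

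**Lemma 4.** *Let $a,a'\ge0$ and $b,b'\in\mathbf R$, and put $z=a-a'$ and $w=b-b'$. Then*

$$\nabla\varrho(a,b)^T(z,w)\ge\varrho(a,b)-\varrho(a',b')+zw-\frac\beta2z^2,\tag{10}$$

$$(zw)_+\le\varrho(a,b)+\varrho(a',b')+\beta z^2.\tag{11}$$

*Moreover, if $M(\omega)\in\mathcal C(\kappa,\alpha)$ and $\ell<4$, then every $y\ge0$ satisfies*

$$\operatorname{dist}(y,\mathrm{SOL}(\omega))^2\le\frac{4\ell}{(4-\ell)\alpha}\sum_i\varrho(y_i,F_i(y,\omega)).\tag{12}$$

*Proof.* At $(a',b')$, the quadratic part $ab-\beta a^2/2$ of (9) differs from its linearization at $(a,b)$ by $zw-\beta z^2/2$. The remaining part of (9) is convex. This gives (10).

Since $z\le a$ and $-z\le a'$, the maximum in (9) gives
$$\varrho(a,b)\ge zb-\tfrac\beta2z^2,\qquad \varrho(a',b')\ge-zb'-\tfrac\beta2z^2.$$
Adding these inequalities proves (11), whose right side is nonnegative.

Finally, let $\hat x$ solve scenario $\omega$, and put $v=y-\hat x$. By Definition 1 and (11),
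$$\alpha\|v\|^2\le\ell\sum_i\big(v_i(M(\omega)v)_i\big)_+\le\ell\sum_i\varrho(y_i,F_i(y,\omega))+\ell\beta\|v\|^2.$$
This is (12). □

The next proof compares a stationary point with an arbitrary competitor, in the spirit of the smoothness arguments used to bound the price of anarchy [15].

**Theorem 5.** *Consider an SLCP satisfying (6) with $0\le\kappa\le1/4$, and take $\phi=\phi_1$. For every stationary point $\bar x$ and every $y\ge0$,*

$$(1-4\kappa)\theta(\bar x)+\frac{5\alpha}8\|\bar x-y\|^2\le(1+4\kappa)\theta(y).\tag{13}$$

*In particular, if $\kappa<1/4$, then*
$$\theta(\bar x)\le\frac{1+4\kappa}{1-4\kappa}\,\theta_*.$$
*If $\kappa\le1/4$ and all realizations belong to $\mathcal C(\kappa,\alpha)$, then also*

$$\mathbf E[\operatorname{dist}(\bar x,\mathrm{SOL}(\omega))]\le4\sqrt{\theta_*/\alpha}.\tag{14}$$

*Proof.* Put $z=\bar x-y$. Stationarity and (10), followed by (6) and (11), give
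$$\begin{aligned}0\ge\nabla\theta(\bar x)^Tz&\ge\theta(\bar x)-\theta(y)+\mathbf E[z^TM(\omega)z]-\tfrac\beta2\|z\|^2\\&\ge\theta(\bar x)-\theta(y)+\big(\alpha-\tfrac\beta2\big)\|z\|^2-4\kappa\big(\theta(\bar x)+\theta(y)+\beta\|z\|^2\big).\end{aligned}$$
Since $\alpha-\beta/2-4\kappa\beta\ge5\alpha/8$, we obtain (13).

It follows that $\|\bar x-y\|\le2\sqrt{\theta(y)/\alpha}$. Under the last hypothesis, (12) and Jensen's inequality give $\mathbf E[\operatorname{dist}(y,\mathrm{SOL}(\omega))]\le2\sqrt{\theta(y)/\alpha}$. Adding these estimates and taking the infimum over $y$ proves (14). □

For $\kappa=0$, this recovers the global optimality of stationary points in the convex case [9]. The constant in (14) involves neither the dimension nor the norms of the matrices.

In a fixed dimension we can go past $\kappa=1/4$ by accepting a smaller exponent.

**Definition 6.** An NCP function has *robustness exponent $\gamma>0$ for $(n,\kappa,\alpha)$* if, for every $L>0$, there is a constant $C>0$ such that (4) holds for all $n$-dimensional SLCPs whose realizations belong to $\mathcal C(\kappa,\alpha)$ and have norm at most $L$.

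For $n\ge3$, put $k=n-1$ and $\kappa_n=n/(4k)$, and define

$$\Lambda(p):=p\left(\frac{2}{(k(p-1))^{p-1}}\right)^{1/p},\qquad1\le p\le1+\frac1{2k}.\tag{15}$$

In the interior of this interval,
$$(\ln\Lambda)'(p)=-p^{-2}\ln\big(2k(p-1)\big)>0.$$
Thus $\Lambda$ increases continuously from $2$ to $2+1/k=1+4\kappa_n$. For $0\le\kappa\le\kappa_n$, let $p_n(\kappa)$ be the least $p$ with $\ell\le\Lambda(p)$. This is a continuous function of $\kappa$. It equals $1$ for $\kappa\le1/4$, and otherwise it is the solution of (5).

**Theorem 7.** *Let $n\ge3$, $\alpha>0$, $0\le\kappa\le\kappa_n$, and $p=p_n(\kappa)$. Then $\phi_p$ has robustness exponent $1/(2p)$ for $(n,\kappa,\alpha)$. The bound holds at all stationary points, with $C$ depending only on $\alpha$ and $L$.*

*Proof.* Put $\eta=p-1$ and $c_p=\eta^\eta/p^p$. Since $0\le\eta\le1/(2k)\le1/4$, we have $1/2\le c_p\le1$ and $n^\eta\le2$. Also $\ell\le3$, and the inequality $\ell\le\Lambda(p)$ reads

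$$c_p\ell^p\le2k^{-\eta}.\tag{16}$$

Let $\bar x$ be stationary, let $y\ge0$, and put $z=\bar x-y$. For a fixed $\omega$, put $w=M(\omega)z$ and
$$r_i=\varrho(\bar x_i,F_i(\bar x,\omega)),\qquad r_i'=\varrho(y_i,F_i(y,\omega)),\qquad Q=\sum_ir_i'.$$
Let $\dot r_i$ be the derivative of $x\mapsto\varrho(x_i,F_i(x,\omega))$ at $\bar x$ in direction $z$, and put $S=\sum_ir_i^\eta\dot r_i$. Stationarity gives $p\,\mathbf E[S]=\nabla\theta(\bar x)^Tz\le0$.

Define
$$u_i=z_iw_i-\beta z_i^2-r_i',\qquad U_+=\sum_i(u_i)_+,\qquad U_-=\sum_i(-u_i)_+.$$
By (10) and (11), $\dot r_i\ge r_i+u_i$ and $r_i\ge(u_i)_+$. Minimizing $r^\eta(r+u_i)$ over $r\ge(u_i)_+$ gives

$$r_i^\eta\dot r_i\ge\begin{cases}2u_i^p,&u_i\ge0,\\-c_p|u_i|^p,&u_i<0.\end{cases}\tag{17}$$

The function $t\mapsto t+4\kappa t_+$ is Lipschitz with constant $\ell\le3$. Since $M(\omega)\in\mathcal C(\kappa,\alpha)$, it follows that

$$\Delta:=\ell U_+-U_-\ge\alpha\|z\|^2-3\big(\beta\|z\|^2+Q\big)=2Z-3Q,\qquad Z:=\frac\alpha8\|z\|^2.\tag{18}$$

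Suppose first that $3Q\le Z$, so that $\Delta\ge Z$. If some $u_i$ is negative, then at most $k$ of them are positive. In this case (17), the power mean inequality, and (16) yield
$$S\ge2k^{-\eta}U_+^p-c_pU_-^p\ge c_p\big((\ell U_+)^p-U_-^p\big)\ge c_p\Delta^p.$$
If no $u_i$ is negative, then
$$S\ge2n^{-\eta}U_+^p\ge c_p(k/n)^\eta\Delta^p.$$
Either way, $S\ge Z^p/3$.

Suppose next that $3Q>Z$. Then
$$U_-\le(L+\beta)\|z\|^2+Q\le(24L/\alpha+7)Q,$$
and (17) gives $S\ge-U_-^p$.

With $B=24L/\alpha+10$, we therefore have $S\ge Z^p/3-B^pQ^p$ in both cases. Moreover, $\mathbf E[Q^p]\le n^\eta\theta(y)\le2\theta(y)$. Taking expectations gives $Z^p\le6B^p\theta(y)$, so
$$\|\bar x-y\|\le\sqrt{48B/\alpha}\;\theta(y)^{1/(2p)}.$$
By (12) and Jensen's inequality,
$$\mathbf E[\operatorname{dist}(y,\mathrm{SOL}(\omega))]\le\sqrt{12/\alpha}\;\mathbf E\big[\sqrt Q\big]\le\sqrt{24/\alpha}\;\theta(y)^{1/(2p)}.$$
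Add the last two estimates and take the infimum over $y$. □

The hypotheses of Theorem 7 and of (14) concern the individual realizations. They therefore also hold for the quasi-Monte Carlo approximations in [2, Section 5], once the weights are normalized.

## 4. Construction of Local Minimizers

We now show how a decrease of the residual along a line produces a local minimizer in the whole orthant. The idea is to add residual terms that are small on the line and rise steeply away from it.

**Definition 8.** Let $g:\mathbf R^n_+\to\mathbf R$ be continuous, let $0<t_0<T$, and suppose that $x(t)=y+tz\ge0$ on $[0,T]$, where $z\ne0$. Put $f(t)=g(x(t))$ and $f_*=\min_{[t_0,T]}f$. The segment $\Sigma=\{x(t):t_0\le t\le T\}$ is a *dip* of $g$ if $f(t_0)>f_*$ and one of the following holds:

(a) $f(T)>f_*$;

(b) $x_i(T)=0$ and $z_i<0$ for some $i$.

Its *depth* is $f(t_0)-f_*$ if (b) holds, and $\min\{f(t_0),f(T)\}-f_*$ otherwise.

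For such a line, we write $\tau(x)=z^T(x-y)/\|z\|^2$ and let $\Pi$ be the orthogonal projection onto $z^\perp$. For a map $G$, we write $g_G(x)=\sum_i\psi(x_i,G_i(x))$.

**Lemma 9.** *Let $\Sigma$ be a dip of $g$ of depth $d$, let $W$ be a neighborhood of $\Sigma$, and let $0\le\delta<\min\{d,\mu\}$. Let $V_R\supset\Sigma$ be open sets with $\sup_{x\in V_R}\|\Pi(x-y)\|\to0$ as $R\to\infty$. Suppose that the functions $h_R\ge0$ are continuous on $\mathbf R^n_+$ and satisfy*
$$h_R\le\delta\ \text{ on }\Sigma,\qquad h_R\ge\mu\ \text{ on }\partial V_R\cap W\cap\mathbf R^n_+.$$
*Then, for large $R$, the function $g+h_R$ has a local minimizer $x^R$ on $\mathbf R^n_+$, with $\operatorname{dist}(x^R,\Sigma)\to0$.*

*Proof.* Let $X_R$ be the set of $x\in\overline{V_R}\cap\mathbf R^n_+$ with $\tau(x)\ge t_0$. If (b) fails, impose also $\tau(x)\le T$. Uniformly on $X_R$, we have $x=x(\tau(x))+o(1)$. If (b) holds, then
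$$0\le x_i=(\tau(x)-T)z_i+o(1),$$
so $\tau(x)\le T+o(1)$.

In both cases, for large $R$, the set $X_R$ is compact and each $x\in X_R$ is within $o(1)$ of the point $x(\min\{\tau(x),T\})$ of $\Sigma$. Hence $X_R\subset W$, and uniformly on $X_R$,
$$g(x)=f(\min\{\tau(x),T\})+o(1).$$

The minimum of $g+h_R$ on $X_R$ is at most $f_*+\delta$. On $X_R\cap\partial V_R$, the function is at least $f_*+\mu-o(1)$. Where an imposed constraint on $\tau$ is active, it is at least $f_*+d-o(1)$. Thus, for large $R$, a minimizer over $X_R$ lies in $V_R$ and has no active constraint on $\tau$. It is a local minimizer on $\mathbf R^n_+$. □

The first application uses two scenarios and doubles the dimension.

**Lemma 10.** *Let $G:\mathbf R^m\to\mathbf R^m$ be continuous and satisfy (7) with $\alpha'>\alpha$, and let $\Sigma$ be a dip of $g_G$. Consider the two equally likely scenarios on $\mathbf R^{2m}$ given by*

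$$F^\pm(x,\xi)=\big(G(x),\ R^3(\xi-\mathbf 1)\pm R\,\Pi(x-y)\big).\tag{19}$$

*For large $R$, both satisfy (7) with the matrix $\operatorname{diag}(D,I)$ and modulus $\alpha$. Moreover, $\theta(y,\mathbf 1)=f(0)$, and $\theta$ has a local minimizer different from $(y,\mathbf 1)$ whose value is at least $f_*-o(1)$ as $R\to\infty$.*

*Proof.* For an increment $(v,u)$ of $(x,\xi)$, the left side of (7) is at least
$$\alpha'\|v\|^2+R^3\|u\|^2-R\|u\|\|v\|\ge\Big(\alpha'-\frac1{2R}\Big)\|v\|^2+\frac{R^3}2\|u\|^2.$$
This proves the first assertion.

Denote the second block of (19) by $H^\pm$. Then $\theta=g_G(x)+h_R$, where
$$h_R=\frac12\sum_\pm\sum_j\psi(\xi_j,H_j^\pm).$$
The function $h_R$ vanishes at the points $(x(t),\mathbf 1)$, so $\theta(y,\mathbf 1)=f(0)$.

Put $V_R=\{(x,\xi):\max_\pm\|H^\pm\|_\infty<1\}$. On its closure, $\|\xi-\mathbf 1\|_\infty\le R^{-3}$ and $\|\Pi(x-y)\|_\infty\le R^{-1}$. For $R\ge2$, at nonnegative points of its boundary we have
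$$h_R\ge\mu:=\tfrac12\min\big\{\psi(a,b):\tfrac12\le a\le\tfrac32,\ |b|=1\big\}>0.$$
Apply Lemma 9 to $\Sigma\times\{\mathbf 1\}$ with $\delta=0$. The resulting local minimizers approach this segment, which does not contain $(y,\mathbf 1)$. The bound on their values follows from $\theta\ge g_G$. □

If $f(0)=0$, then $(y,\mathbf 1)$ solves both scenarios, and (7) makes this solution unique. The local minimizer is then spurious.

The second application keeps the dimension, but requires a dip near the origin.

**Lemma 11.** *Let $n\ge3$. There is $\varepsilon_0>0$, depending only on $\phi,n,\alpha$, with the following property. Let $G:\mathbf R^n\to\mathbf R^n$ be affine with matrix in $\mathcal C(\kappa,\alpha)$. Suppose that $g_G$ has a dip with $f(0)=0$ and $x(t)\in[0,\varepsilon_0]^n$ for $0\le t\le T$. Then some solvable $n$-dimensional SLCP with five scenarios and matrices in $\mathcal C(\kappa,\alpha)$ has a spurious local minimizer.*

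*Proof.* Put
$$\mu_0=\min\big\{\psi(a,b):0\le a\le1,\ -\tfrac32\le b\le-\tfrac12\big\}>0.$$
Since $\psi(0,0)=0$, we can choose $0<\varepsilon_0<\min\{1,1/(2\alpha)\}$ so that
$$\delta_0:=4n\max\{\psi(a,b):0\le a\le\varepsilon_0,\ |b|\le\alpha\varepsilon_0\}<\mu_0.$$

There are skew-symmetric matrices $S_1,S_2$ whose kernels intersect exactly in $\operatorname{span}\{z\}$. Indeed, if $n-1$ is even, take both to annihilate $z$ and to be nonsingular on $z^\perp$. If $n-1$ is odd, fix an orthonormal basis of $z^\perp$. Take $S_1$ nonsingular on the span of its first $n-2$ vectors and $S_2$ nonsingular on the span of its last $n-2$ vectors, each vanishing on the orthogonal complement of that span.

Give the scenario $G$ probability $1/(1+4\epsilon)$, and give probability $\epsilon/(1+4\epsilon)$ to each of
$$F^{j,\pm}(x)=(\alpha I\pm RS_j)(x-y),\qquad j=1,2.$$
All five matrices lie in $\mathcal C(\kappa,\alpha)$, and $y$ is the unique solution of every scenario. We have $(1+4\epsilon)\theta=g_G+h_R$, where $h_R=\epsilon\sum_{j,\pm}g_{F^{j,\pm}}$. On $\Sigma$, we have $h_R\le\epsilon\delta_0$.

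Take
$$V_R=\{x:R\|S_j(x-y)\|_\infty<1,\ j=1,2\},\qquad W=\{x:\|x\|_\infty<1,\ \alpha\|x-y\|_\infty<\tfrac12\}.$$
At a point of $\partial V_R\cap W\cap\mathbf R^n_+$, some component of some $F^{j,\pm}$ lies in $[-3/2,-1/2]$. Hence $h_R\ge\epsilon\mu_0$ there. Fix $\epsilon>0$ so that $\epsilon\delta_0$ is smaller than the depth of the dip. For large $R$, Lemma 9 gives a local minimizer different from $y$. □

The next proposition explains why Section 3 changes the NCP function and assumes affine scenarios.

**Proposition 12.** *Let $\alpha>0$. In each of the following cases, there is a solvable problem on $\mathbf R^4$ with a spurious local minimizer and two equally likely scenarios, both strongly monotone with modulus $\alpha$:*

*(i) $\phi$ is $\phi_{\min}$ or $\phi_{\rm FB}$, and the scenarios are affine;*

*(ii) $\phi$ is any continuous NCP function, and the scenarios are smooth and globally Lipschitz.*

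*Proof.* (i) Apply Proposition 3 with $\kappa=0$ to prescribe the two pairs $(x_i(t),G_i(x(t)))$ as
$$(1-t,\ t),\qquad\big(\epsilon t,\ (2\alpha+2)t/\epsilon\big),$$
where $0<\epsilon<1$. Condition (8) holds because $2\alpha+1>\alpha(1+\epsilon^2)$. Both NCP functions satisfy $|\phi(a,b)|\le a$ for $a,b\ge0$. Thus $f(0)=0$ and
$$f(1)\le\epsilon^2<\psi(\tfrac12,\tfrac12)\le f(\tfrac12)$$
for small $\epsilon$. The interval $[1/2,1]$ gives a dip of type (b), and Lemma 10 applies.

(ii) Take $y=(2,0)$, $z=(-1,1)$, and $c=2\alpha+5$. For $0<\epsilon<1/2$, choose a smooth Lipschitz function $\chi$ with $\chi'\le2$ and
$$\chi(0)=\chi(1)=0,\qquad\chi(1-\epsilon)=1,\qquad\chi(1+\epsilon)=-1.$$
Let $B$ be a Lipschitz constant of $u(t)=(\chi(t),ct)$, and put
$$G(x)=u(\tau(x))+(\alpha+1+B^2/4)\,\Pi(x-y).$$
If $x-x'=sz+v$ with $v\perp z$, then
$$(x-x')^T\big(G(x)-G(x')\big)\ge(2\alpha+3)s^2-B|s|\|v\|+(\alpha+1+B^2/4)\|v\|^2\ge(\alpha+1)\|x-x'\|^2.$$
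Furthermore, $f(0)=0$ and $f(1)=\psi(1,c)$, while $f(1\mp\epsilon)\to\psi(1,\pm1)+\psi(1,c)$ as $\epsilon\to0$. For small $\epsilon$, the interval $[1-\epsilon,1+\epsilon]$ gives a dip of type (a). Apply Lemma 10. □

## 5. Optimal Exponent

We show that an NCP function without spurious local minimizers must vanish at a certain rate near the origin. To avoid any differentiability assumption, fix a smooth probability density $\zeta$ with compact support in $(1,2)^2$, and put

$$\tilde\psi(a,b):=\iint\psi(ua,vb)\,\zeta(u,v)\,du\,dv,\qquad a,b>0.\tag{20}$$

Changing variables to $(ua,vb)$ shows that $\tilde\psi$ is smooth. It is positive, and it tends to zero at the origin.

**Lemma 13.** *Let $n\ge3$ and $k=n-1$. Suppose that, for the given $\phi$, no solvable $n$-dimensional SLCP with five scenarios and matrices in $\mathcal C(\kappa,\alpha)$ has a spurious local minimizer. Let $K>1$ and $0<c\le1$ satisfy $Kc^2<\ell k$. Then there are $\lambda\ge2\alpha$ and $a_0>0$ such that*

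$$(K-1)\,\tilde\psi(ca,\lambda ca)\le2k\,\tilde\psi(a,\lambda a),\qquad0<a\le a_0.\tag{21}$$

*Proof.* Choose $\lambda\ge2\alpha$ with $(\ell k-Kc^2)\lambda/2>\alpha(k+K^2)$. For $a>0$ and $b/a\in[\lambda/2,2\lambda]$, we prescribe two lists of pairs $(x_i(t),G_i(x(t)))$. In both lists the first $k$ pairs equal $(ta,tb)$. The last pair is, respectively,

$$\big(tca,\ (1+K(1-t))cb\big)\qquad\text{or}\qquad\big((1+K(1-t))ca,\ tcb\big).\tag{22}$$

For either list, the left side of (8) is $(\ell k-Kc^2)ab$, while $\|z\|^2\le(k+K^2)a^2$. Proposition 3 therefore realizes the list by an affine map with matrix in $\mathcal C(\kappa,\alpha)$. Let $f_1$ and $f_2$ be the residuals along the two lines. Both vanish at $t=0$.

We claim that, for sufficiently small $a$ and all $b/a\in[\lambda/2,2\lambda]$,

$$f_j(t_0)\le f_j(1)\qquad(0<t_0<1,\ j=1,2).\tag{23}$$

For the first list, take $T=\varepsilon_0/a$, with $\varepsilon_0$ from Lemma 11. Then $x(t)\in[0,\varepsilon_0]^n$ on $[0,T]$. For small $a$, we have $T>1$ and
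$$f_1(T)\ge\min_{\lambda/2\le\lambda'\le2\lambda}\psi(\varepsilon_0,\lambda'\varepsilon_0)>k\psi(a,b)+\psi(ca,cb)=f_1(1).$$
For the second list, take $T=1+1/K$. The last coordinate decreases to zero at $T$, and $x(t)\in[0,\varepsilon_0]^n$ on $[0,T]$ once $(1+K)a\le\varepsilon_0$. A failure of (23) would thus give a dip of type (a) or (b), respectively. Lemma 11 would then contradict the hypothesis. This proves the claim.

Now put $b=\lambda a$. Apply (23) with $(ua,vb)$ in place of $(a,b)$, and integrate against $\zeta$. It follows that (23) also holds with $\tilde\psi$ in place of $\psi$, for all $a$ up to some $a_0>0$. The derivatives of the two averaged residuals at $t=1$ are therefore nonnegative.

Write $A(a,b)=a\,\partial_a\tilde\psi(a,b)$ and $B(a,b)=b\,\partial_b\tilde\psi(a,b)$. At $P=(a,\lambda a)$, these two conditions read
$$k(A+B)(P)+A(cP)-K\,B(cP)\ge0,$$
$$k(A+B)(P)-K\,A(cP)+B(cP)\ge0.$$
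Their sum is
$$a\,\frac{d}{da}\Big[2k\,\tilde\psi(a,\lambda a)-(K-1)\,\tilde\psi(ca,\lambda ca)\Big]\ge0.$$
The expression in brackets tends to zero as $a\downarrow0$, so (21) follows. □

**Theorem 14.** *Let $n\ge3$ and $\alpha>0$, and let $\phi$ be any continuous NCP function.*

*(i) If $\kappa>\kappa_n=n/(4(n-1))$, then some solvable $n$-dimensional SLCP with five scenarios and matrices in $\mathcal C(\kappa,\alpha)$ has a spurious local minimizer. Hence $\phi$ has no robustness exponent for $(n,\kappa,\alpha)$.*

*(ii) If $0\le\kappa\le\kappa_n$ and $\phi$ has robustness exponent $\gamma$ for $(n,\kappa,\alpha)$, then $\gamma\le1/(2p_n(\kappa))$.*

*Proof.* (i) Here $\ell k>2k+1$. If there were no such problem, Lemma 13 with $c=1$ and $2k+1<K<\ell k$ would contradict $\tilde\psi>0$. At the spurious local minimizer, the left side of (4) is positive, whereas $\theta_*=0$.

(ii) A robustness exponent excludes spurious local minimizers of solvable problems, so Lemma 13 applies. Fix $K,c$ as in that lemma, together with the resulting $\lambda$.

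We first bound $\psi$ from below. For $t>0$ and $\lambda'\in[\lambda/2,2\lambda]$, consider the equally likely scenarios
$$F^1(x)=\lambda'x,\qquad F^2(x)=\lambda'(x-te_1),$$
where $e_1$ is the first unit vector. Their matrices lie in $\mathcal C(\kappa,\alpha)$ and have norm at most $2\lambda$. Their solutions are $0$ and $te_1$, so the expected distance from any point to the scenario solutions is at least $t/2$.

We have $\theta(te_1)=\psi(t,\lambda't)/2$, while $\theta(x)\ge\psi(1,\lambda')/2$ whenever $x\ge0$ and $\|x\|_\infty=1$. For small $t$, uniformly in $\lambda'$, a minimizer over $[0,1]^n$ therefore has $\|x\|_\infty<1$. It is a local minimizer of (2). Definition 6 with $L=2\lambda$ now gives
$$t/2\le C\,\psi(t,\lambda't)^\gamma.$$
Taking $t=ua$ and $\lambda'=\lambda v/u$ in (20), we find $c_0>0$ with
$$\tilde\psi(a,\lambda a)\ge c_0a^{1/\gamma}\quad\text{for all small }a.$$

Fix such an $a\le a_0$. Iterating (21) gives
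$$c_0(c^ja)^{1/\gamma}\le\Big(\frac{2k}{K-1}\Big)^j\tilde\psi(a,\lambda a),\qquad j=1,2,\dots$$
Taking $j$th roots and letting $j\to\infty$, we obtain $(K-1)c^{1/\gamma}\le2k$. This inequality no longer involves $\lambda$. Put $\nu=1/(2\gamma)$. For $K\ge\ell k$, letting $c^2\uparrow\ell k/K$ yields

$$(K-1)\Big(\frac{\ell k}K\Big)^{\nu}\le2k.\tag{24}$$

Letting $K\to\infty$ shows that $\nu\ge1$. This settles the case $\kappa\le1/4$.

If $1/4<\kappa<\kappa_n$, take $p=p_n(\kappa)$ and $K=p/(p-1)$. Then $K>2k+1>\ell k$, and (5) gives
$$(K-1)\Big(\frac{\ell k}K\Big)^p=\frac{k\,\ell^p\,(k(p-1))^{p-1}}{p^p}=2k.$$
Since $\ell k/K<1$, comparison with (24) gives $\nu\ge p$.

Finally, an exponent for $\kappa_n$ is also an exponent for every smaller $\kappa$. The case $\kappa=\kappa_n$ thus follows from the continuity of $p_n$. □

Theorems 7 and 14 determine the best exponent for every $n\ge3$ and $\kappa\ge0$. For $n=3$, for example, it is $1/2$ up to $\kappa=1/4$, decreases strictly to $2/5$ at $\kappa=3/8$, and does not exist afterwards. In every dimension $n\ge3$, the square root in (3) can be kept at all local minimizers, in the sense of Definition 6, exactly when $\kappa\le1/4$.

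## 6. Optimal Residual Ratio

It remains to show that the ratio in Theorem 5 is the best possible. We choose two points on a line at which a group of the pairs $(x_i,G_i(x))$ differs only by a cyclic permutation. This group then contributes the same residual at both points, whatever the NCP function is.

**Theorem 15.** *Let $\phi$ be any continuous NCP function, and let $\alpha>0$, $\kappa\ge0$, and $\Gamma>0$. If $\kappa<1/4$, assume that $\Gamma<(1+4\kappa)/(1-4\kappa)$. Then there is an SLCP with two equally likely scenarios and matrices in $\mathcal C(\kappa,\alpha)$ that has a local minimizer $\bar x$ with*
$$\theta(\bar x)>\Gamma\theta_*.$$
*Its dimension depends only on $\kappa$ and $\Gamma$. If $\kappa>1/4$, the problem can be chosen solvable.*

*Proof.* Choose integers $N\ge1$ and $J\ge0$ with

$$\ell(N+J)>2(N+1),\qquad\Gamma J<N+2.\tag{25}$$

For $\kappa>1/4$, take $J=0$ and $N>2/(4\kappa-1)$. For $\kappa\le1/4$, the least $J$ satisfying the first inequality is $\frac{1-4\kappa}{1+4\kappa}N+O(1)$, and the second inequality then holds for large $N$.

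For $s>1$ and $\lambda>0$, put $\sigma=1+s+\dots+s^N$, $t_0=1/s$, and $T=1$. Prescribe $N+J+3$ pairs as follows.

| Type | Pair $(x_i(t),G_i(x(t)))$ | At $t=t_0$ | At $t=1$ |
|---|---|---|---|
| A, $i=1,\dots,N$ | $(s^it,\ \lambda s^it)$ | $(s^{i-1},\lambda s^{i-1})$ | $(s^i,\lambda s^i)$ |
| B | $\big(s^{N+1}t,\ \lambda(s^{-1}+\sigma(1-t))\big)$ | $(s^N,\lambda s^N)$ | $(s^{N+1},\lambda/s)$ |
| C | $\big(1+s\sigma(1-t),\ \lambda t\big)$ | $(s^{N+1},\lambda/s)$ | $(1,\lambda)$ |
| D, $J$ copies | $\big(1-t,\ \lambda(1-t)\big)$ | $(1-t_0,\lambda(1-t_0))$ | $(0,0)$ |
| E | $(1-t,\ t)$ | $(1-t_0,t_0)$ | $(0,1)$ |

As $s\downarrow1$, the left side of (8) tends to
$$\lambda\big[\ell(N+J)-2(N+1)\big]-1,$$
while $\|z\|^2$ has a limit independent of $\lambda$. By (25), we can fix $\lambda$ so large that (8) holds for all $s$ close to $1$. Proposition 3 supplies the map $G$.

The pairs of types A, B, and C form the same multiset at $t_0$ and at $1$. The residuals of types D and E vanish at $1$, and that of type E is positive at $t_0$. Hence $f(t_0)>f(1)$. The coordinate of type E also satisfies condition (b) of Definition 8, so we have a dip.

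At $t=0$, all pairs except those of type D are complementary. Therefore
$$f(0)=J\psi(1,\lambda).$$
As $s\downarrow1$, the $N+2$ pairs of types A, B, and C tend to $(1,\lambda)$ uniformly on $[t_0,1]$. Therefore
$$f_*\ge(N+2)\psi(1,\lambda)-o(1).$$
By (25), we can fix $s$ with $f_*>\Gamma f(0)$. For large $R$, Lemma 10 gives a problem of dimension $2(N+J+3)$ and a local minimizer $\bar x$ with
$$\theta(\bar x)>\Gamma f(0)\ge\Gamma\theta_*.$$
If $J=0$, then $f(0)=0$ and the problem is solvable. □

Theorem 5 needs only the averaged condition (6), whereas the examples of Theorem 15 satisfy it in each scenario. The optimal ratio is thus the same under both hypotheses.

## 7. Conclusions

We have determined how far the robustness bound of Luo and Lu extends from global to local minimizers when the NCP function is continuous and independent of the Lipschitz constants. For nonlinear scenarios it does not extend, even under strong monotonicity. For affine scenarios with matrices in $\mathcal C(\kappa,\alpha)$ and $n\ge3$, it extends with the original exponent exactly when $\kappa\le1/4$. It extends with some positive exponent exactly when $\kappa\le n/(4(n-1))$, and the best exponent is then $1/(2p_n(\kappa))$. Over all dimensions, the best residual ratio is $(1+4\kappa)/(1-4\kappa)$ for $\kappa<1/4$ and is infinite otherwise. We leave open the best exponent for $n=2$, and the corresponding questions when the NCP function may be adapted to a prescribed bound on $\|M(\omega)\|/\alpha$.

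## References

[1] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, no. 4, pp. 1022–1038, 2005.

[2] M.-J. Luo and Y. Lu, "Properties of expected residual minimization model for a class of stochastic complementarity problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 497586, 2013.

[3] X. Chen, C. Zhang, and M. Fukushima, "Robust solution of monotone stochastic linear complementarity problems," *Mathematical Programming*, vol. 117, pp. 51–80, 2009.

[4] H. Fang, X. Chen, and M. Fukushima, "Stochastic $R_0$ matrix linear complementarity problems," *SIAM Journal on Optimization*, vol. 18, no. 2, pp. 482–506, 2007.

[5] C. Zhang and X. Chen, "Smoothing projected gradient method and its application to stochastic linear complementarity problems," *SIAM Journal on Optimization*, vol. 20, no. 2, pp. 627–649, 2009.

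[6] F. Facchinei and J. Soares, "A new merit function for nonlinear complementarity problems and a related algorithm," *SIAM Journal on Optimization*, vol. 7, no. 1, pp. 225–247, 1997.

[7] M.-J. Luo and G.-H. Lin, "Expected residual minimization method for stochastic variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 140, pp. 103–116, 2009.

[8] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[9] R. P. Agdeppa, N. Yamashita, and M. Fukushima, "Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem," *Pacific Journal of Optimization*, vol. 6, no. 1, pp. 3–19, 2010.

[10] X. Chen, R. J.-B. Wets, and Y. Zhang, "Stochastic variational inequalities: residual minimization smoothing sample average approximations," *SIAM Journal on Optimization*, vol. 22, no. 2, pp. 649–673, 2012.

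[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, vol. 538 of Lecture Notes in Computer Science, Springer, Berlin, 1991.

[12] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[13] X. L. Li, H. W. Liu, and Y. K. Huang, "Stochastic $P$ matrix and $P_0$ matrix linear complementarity problem," *Journal of Systems Science and Mathematical Sciences*, vol. 31, no. 1, pp. 123–128, 2011.

[14] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[15] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, no. 5, Article 32, 2015.
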